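# The Price of Batching under Independent Constraint Violations: A Tight Cost–Speed Law for Gaussian Process Quadrature and Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For quadrature and regression with a fixed Gaussian process (GP) and squared loss, one batch of $n$ queries is as good as $n$ sequential queries. This fails under unknown constraints, because a query may be infeasible and return no label. We determine the worst-case loss when candidates violate the constraint independently, with arbitrary known probabilities. Let $\beta$ be the signal-to-noise ratio of one label. Compared with the optimal sequential policy, the best policy with $R$ batches and $M$ times the budget in expectation has a worst-case risk ratio of
$$\Theta\!\left(1+\frac{\beta}{R^2}+\frac{\beta}{M}\right).$$
The constants are universal. A constant ratio on all instances therefore takes order $\sqrt\beta$ batches and order $\beta$ times the queries, and neither resource can replace the other. The upper bound is attained by an explicit algorithm that solves one convex program per batch. A second algorithm covers dependent violations under a conditional covariance bound, and competes with any design that knows the feasible set in advance.

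## 1 Introduction

Active learning (AL) and Bayesian quadrature (BQ) choose where to evaluate an expensive function. Their cost is the total number of queries, and their speed is set by the number of feedback rounds. A sequential policy gets the most out of each query but is slow. A batch policy is fast but commits to many queries at once.

Adachi et al. (2024) studied this trade-off under unknown constraints. In their model a candidate $x$ is feasible with probability $q(x)$, and infeasible queries are discarded. Their method, AdaBatAL, builds each batch by a sparse quadrature program and shrinks the batch when violations are likely. They bound the error of a single batch, and describe the batch-size rule as a heuristic. This leaves the underlying question open: *how many batches and how many queries does it take to match the best sequential policy?*

The constraints are what make the question nontrivial. GP posterior variance does not depend on the labels, so without constraints one batch is optimal. With constraints, the value of a candidate depends on which other candidates survive. A sequential policy can redesign after every violation, so one might expect the required number of batches to grow with the number of violations.

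We show that, for a fixed GP, squared loss and independent violations, it need not grow at all. In the worst case both resources are governed by the signal-to-noise ratio $\beta$ alone.

**Contributions**

1. **Cost–speed law.** The worst-case risk ratio with $R$ batches and query overhead $M$ is $\Theta(1+\beta/R^2+\beta/M)$ (Theorem 1).
2. **Algorithm.** One convex program per batch attains this ratio against the optimal sequential policy, without computing or simulating that policy (Proposition 1).
3. **Rare or dependent violations.** Under a conditional covariance bound, scenario sampling competes with any design that knows the feasible set. It preserves nonnegative weights and expected reward (Proposition 2).
4. **Lower bounds.** No fixed overhead removes the term $\beta/R^2$ when feasibility probabilities may be small. For fixed $\beta$ and $M$, the term $\beta/M$ persists up to order $n/\log n$ batches, where $n$ is the sequential budget (Propositions 3 and 4). Proposition 5 gives a weaker lower bound on batches when every $q(x)=1/2$.

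## 2 Background

**Gaussian Process Model.** Let $f\sim\mathcal{GP}(0,K)$ on a finite domain that contains the candidate pool $\mathcal X$. We normalize so that $K(x,x)\le1$. Each candidate has one label $y_x=f(x)+\xi_x$, with independent noise $\xi_x\sim\mathcal N(0,\sigma^2)$. Put
$$\beta=1/\sigma^2,\qquad \kappa=1+\sigma^2 .$$
We estimate a linear image $Tf\in\mathbb R^d$ under squared Euclidean loss. BQ is the case $Tf=\int f\,d\mu$. AL with $L^2(\mu)$ loss is the case $Tf=(\sqrt{\mu(x)}f(x))_x$.

**Connection to Kernel Quadrature.** For deterministic weights $w=(w_x)_{x\in\mathcal X}$ with $w_x\in\mathbb R^d$, define
$$F(w)=\mathbb E\Big\|Tf-\sum_x w_xy_x\Big\|^2,\qquad V(S)=\min_{\operatorname{supp}w\subseteq S}F(w).$$
Then $V(S)$ is the trace of the posterior covariance of $Tf$ given the labels on $S$. Write $\|w\|^2=\sum_x\|w_x\|^2$. In BQ, $F(w)$ equals the squared worst-case error of the rule $w$ in the reproducing kernel Hilbert space, plus $\sigma^2\|w\|^2$.

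The function $F$ is a convex quadratic, and
$$\kappa\|w\|^2\le(1+\beta)F(w). \tag{1}$$
Let $G=K+\sigma^2I$ on the pool. For fixed $w$ and any mean-zero random perturbation $\Delta$,
$$\mathbb EF(w+\Delta)=F(w)+\sum_{x,x'}G_{xx'}\,\mathbb E\langle\Delta_x,\Delta_{x'}\rangle . \tag{2}$$

**In summary.** Designing an experiment amounts to finding sparse weights with small $F$. By (2), perturbing the weights independently involves only the diagonal of $G$, however correlated the GP is.

## 3 Batch Design under Unknown Constraints

### 3.1 Problem Setting

**Unknown Constraints.** Each candidate has a feasibility bit $Y_x$, with known probability $q(x)=\mathbb P(Y_x=1)>0$. The bits are independent of $(f,\xi)$. Except in §3.5, they are also mutually independent. A query at $x$ costs one unit. It reveals $Y_x$, and it reveals $y_x$ if $Y_x=1$. Repeating a query reveals nothing new. Let
$$\epsilon=\max_x\,(1-q(x))$$
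be the largest violation probability.

**Policies.** The *risk* of a policy is its expected loss. Policies may be randomized and may use all earlier bits and labels.

- $\mathrm{SEQ}(n)$ is the infimal risk of sequential policies with at most $n$ queries.
- $\mathrm{BAT}(R,B)$ is the infimal risk of policies with at most $R$ batches and at most $B$ queries in expectation. Batch sizes may be chosen adaptively.

The *price of batching* is
$$\rho(\beta,R,M)=\sup\frac{\mathrm{BAT}(R,Mn)}{\mathrm{SEQ}(n)} .$$
The supremum is over $n$, the pool, the kernel, the probabilities $q$, and targets $Tf$ that are not almost surely zero.

### 3.2 Convex Programming Formulation

The algorithm has one parameter $b>0$, an upper bound on the expected batch size. It maintains two weight vectors $a$ and $z$, both initially zero. Put
$$A_j=\frac{j(j+1)}4,\qquad \tau_j=\frac2{j+1}.$$
At the start of round $j$, let $S$ be the set of labelled candidates and $\mathcal U$ the set of unqueried ones. For $v$ supported on $S\cup\mathcal U$, define
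$$\|v\|_j^2=\sum_{x\in S}\|v_x\|^2+\sum_{x\in\mathcal U}\frac{\|v_x\|^2}{q(x)},\qquad \Omega_j(v)=\frac1b\Big(\sum_{x\in\mathcal U}\frac{\|v_x\|}{\sqrt{q(x)}}\Big)^2 .$$

**Algorithm 1.** For $j=1,\dots,R$:

1. Find the minimizer $v$, supported on $S\cup\mathcal U$, of
$$J_j(v)=A_jF\big((1-\tau_j)a+\tau_jv\big)+\epsilon\kappa\|v-z\|_j^2+2\kappa\,\Omega_j(v). \tag{3}$$
2. For $x\in\mathcal U$ with $v_x\ne0$, put
$$c_x=\frac{\|v_x\|}{\sqrt{q(x)}},\qquad t_x=\frac{b\,c_x}{\sum_{x'}c_{x'}},\qquad p_x=\frac{t_x}{1+t_x}.$$
Include each such $x$ in the batch independently with probability $p_x$, and query the batch.
3. Set $z_x=v_x$ on the previously labelled points, $z_x=v_x/(p_xq(x))$ on the newly labelled points, and $z_x=0$ elsewhere. Then set $a\leftarrow(1-\tau_j)a+\tau_jz$.

Return the GP posterior mean of $Tf$.

Problem (3) is a second-order cone program. Each of its terms has a distinct role:

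1. The first measures the quadrature error.
2. The second discourages large changes in the weights. It is stronger when violations are more likely.
3. The third is the variance added by sampling only about $b$ candidates. It promotes sparse solutions.

### 3.3 Adaptive Batch Sizes

The expected batch size is $\sum_xt_x/(1+t_x)\le b$. It is close to $b$ when the new weight is spread thinly over many candidates. It is much smaller when only a few candidates matter. The algorithm needs neither $n$ nor $R$ in advance, so the guarantee below holds for all of their values simultaneously.

### 3.4 Error Bounds

**Proposition 1.** *Under independent violations, for all integers $n,R\ge1$, Algorithm 1 makes at most $Rb$ queries in expectation in its first $R$ rounds. Its risk after these rounds is at most*
$$\Big[1+4(1+\beta)\Big(\frac{\epsilon}{R^2}+\frac{2n}{Rb}\Big)\Big]\,\mathrm{SEQ}(n).$$

The proof is in Appendix B. It tracks the distance from $z$ to the weights that a sequential policy would obtain on the true feasibility pattern. Those weights are unknown to the algorithm and correlated with its next observations. However, they vanish at infeasible points, and this makes the expected change in the distance exactly computable.

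Combining Proposition 1 with the hard instances of §5 gives the main result.

**Theorem 1.** *Under independent violations, for every $\beta>0$, integer $R\ge1$ and real $M\ge1$,*
$$\max\Big\{1,\ \frac{\beta}{40R^2},\ \frac{\beta}{8192M}\Big\}\ \le\ \rho(\beta,R,M)\ \le\ 1+4(1+\beta)\Big(\frac1{R^2}+\frac2M\Big).$$
*In particular, $\rho(\beta,R,M)=\Theta(1+\beta/R^2+\beta/M)$.*

For example, risk $(1+\delta)\,\mathrm{SEQ}(n)$ is reached with any $R\ge\sqrt{8(1+\beta)\epsilon/\delta}$ batches and $16(1+\beta)n/\delta$ expected queries. These quantities do not involve the pool size, the dimension, the spectrum of $K$ or $1/\min_xq(x)$.

### 3.5 Rare or Dependent Violations

When violations are rare, the overhead should also be small. The next algorithm achieves this, and it allows dependence between the bits.

Condition on any partial assignment of the bits that has positive probability, and let $q'$ be the resulting feasibility probabilities. Call the constraint model *$\gamma$-regular* if the conditional covariance matrix of $(Y_x/q'(x))_{x:\,q'(x)>0}$ is always at most $\gamma I$.

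Independent bits have $\gamma=\epsilon/(1-\epsilon)$. Independent groups of at most $g$ candidates, each group sharing one bit, have $\gamma=g\epsilon/(1-\epsilon)$.

An *oracle rule* maps the entire pattern $Y$ and an independent random seed to weights $w$ supported on at most $n$ feasible points. Any $n$-point quadrature routine for known constraints is an oracle rule.

**Algorithm 2.** In each round, draw $k$ independent feasibility patterns from the current posterior. Run the oracle rule on each, with a fresh seed. Query the unqueried points in the union of the supports.

**Proposition 2.** *Let the constraint model be $\gamma$-regular, let $\sigma\ge0$, and let $w$ be an oracle rule with $\mathbb E\|w\|^2<\infty$. After $R$ batches of size at most $kn$, Algorithm 2 yields explicit weights $a$ on the labelled points such that $\mathbb Ea=\mathbb Ew$ and*
$$\mathbb EF(a)\le\mathbb EF(w)+4\gamma\kappa\Big(\frac1{R^2}+\frac1{kR}\Big)\mathbb E\|w\|^2 .$$
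*If $w$ is always nonnegative, so is $a$.*

The proof is in Appendix C. Since $\mathbb Ea=\mathbb Ew$, every fixed linear reward, such as the one in AdaBatAL, has the same expectation as under the oracle rule.

For $\sigma>0$, inequality (1) bounds the risk ratio by $1+4\gamma(1+\beta)(1/R^2+1/M)$, where $M=kR$. This holds even against the best design that knows $Y$.

## 4 Related Work

**Kernel Quadrature and Batch Learning.** That adaptation does not help for linear problems with Gaussian priors is classical (Wasilkowski and Woźniakowski, 1984). Positive-weight quadrature has been studied by Hayakawa et al. (2022) and Neumayer et al. (2026), and noisy kernel quadrature by Cai et al. (2022). In these works every requested node is available. Li and Scarlett (2022) and Ma et al. (2026) bound the number of batches needed for minimax regret in kernel bandits. Our benchmark is instead the best sequential policy for each given prior. Our model follows Adachi et al. (2024), whose bound concerns one batch and makes no comparison with sequential policies.

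**Adaptivity Gaps.** Unreliable sensors are a standard example in stochastic submodular optimization (Golovin and Krause, 2011; Asadpour and Nazerzadeh, 2016), where few-round algorithms are known (Esfandiari et al., 2021). Polylogarithmic upper and lower bounds on the gap are known for subadditive objectives (Li et al., 2025; Rubinstein and Singla, 2026). Variance reduction is in general neither submodular nor subadditive. Approximate submodularity (Das and Kempe, 2011; Fujii and Sakaue, 2019) controls the variance *removed*. We control the variance *remaining*, which may be far smaller. We know of no earlier tight bound for it in terms of rounds and queries.

**Sources of the Techniques.**

- The two-sequence recursion in Algorithm 1 comes from accelerated proximal and coordinate methods (Güler, 1992; Tseng, 2008; Fercoq and Richtárik, 2015). The new step is its analysis against a comparator that depends on unrevealed constraints.
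- The squared group-lasso penalty is a known relaxation of Bayesian A-optimal design (Sagnol and Pauwels, 2019). We round it by Maurey-type sampling.
- Querying the union of solutions to sampled scenarios is an idea from stochastic matching (Behnezhad et al., 2020). See Yamaguchi and Maehara (2018) for related results on packing programs.
- Our first hard instance spreads Nesterov's (2004) chain quadratic over a branching process. It is analysed by flows and test functions, as for electrical networks (Lyons and Peres, 2016).

## 5 Hard Instances

Throughout this section $\beta,M\ge1$, violations are independent, and the target is a single value $f(x_0)$. The bounds therefore apply to both BQ and AL. We keep $x_0$ outside the pool for convenience; Appendix A explains how to include it. The proofs are in Appendices D–F.

### 5.1 Queries Cannot Replace Batches

**Proposition 3.** *For every $R\ge1$ there are an instance and a budget $n$ such that*
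$$\mathrm{BAT}(R,Mn)\ge\frac{\beta}{10(R+1)^2}\,\mathrm{SEQ}(n).$$
*All candidates have the same feasibility probability, which depends on $\beta,R,M$.*

The competing policy in the proof uses only $R+1$ batches. Thus, when $R\ll\sqrt\beta$, one extra batch can be worth more than any prescribed factor of extra queries.

### 5.2 Batches Cannot Replace Queries

**Proposition 4.** *Let $0<\epsilon\le1/2$. For every sufficiently large multiple $n$ of $8$, there is an instance with $q\equiv1-\epsilon$ such that*
$$\mathrm{BAT}(R,Mn)\ge\frac{\beta\epsilon}{4096M}\,\mathrm{SEQ}(n)\qquad\text{whenever}\qquad R\le\frac{n}{2048\,\beta^2M^2\log(2n\sqrt M)} .$$

Together with Proposition 2, this settles the overhead when $\epsilon\le1/2$. If the number of batches must not grow with $n$, overhead $\Theta(1+\beta\epsilon)$ is necessary and sufficient for a constant risk ratio.

### 5.3 Moderate Violation Rates

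**Proposition 5.** *For every $R\ge1$ there are an instance with $q\equiv1/2$ and a budget $n$ such that*
$$\mathrm{BAT}(R,Mn)\ge\frac{\beta}{10\,\big(R\lceil\log_2(2\beta M)\rceil+1\big)^3}\,\mathrm{SEQ}(n).$$

So even when half of all queries succeed, a constant ratio with overhead polynomial in $\beta$ requires $\Omega(\beta^{1/3}/\log\beta)$ batches.

## 6 Discussion and Limitations

Under independent violations, the worst-case cost–speed frontier has a corner, at order $\sqrt\beta$ batches and overhead of order $\beta$. Informally, precise labels let a design rely on cancellations between candidates, and violations break those cancellations. The upper bounds also apply with a GP posterior in place of the prior. Then $\beta$ is the largest remaining variance on the pool divided by the noise variance.

The results have several limits.

- They concern a fixed GP, squared loss and one label per candidate. They do not cover optimization regret or hyperparameter learning.
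- The tight law assumes independent violations. A correlated constraint model, such as a GP classifier, is covered only through the constant $\gamma$, which may be large.
- The hard instances use constructed kernels and very large pools. Standard kernels may behave better.
- For $q\equiv1/2$ we have not determined the exponent for the number of batches. With overhead of order $\beta$, it lies between $1/3$ and $1/2$.

# Appendix

## A Preliminaries

**Lemma 1.** *Suppose a policy ends with the random labelled set $S$. Its least possible risk is $\mathbb EV(S)$, attained by the GP posterior mean.*

*Proof.* Condition on $Y$ and on the policy's internal randomness, both of which are independent of $(f,\xi)$. Each query is then determined by earlier labels. The likelihood of the transcript, as a function of $f$, is therefore the product of the Gaussian noise densities on $S$. Hence the posterior is the one for the fixed design $S$. Its mean depends only on the observed data, and its expected squared error is $V(S)$. ∎

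For independent bits we will repeatedly use the following fact. Given $(f,\xi)$, the internal randomness and the bits revealed so far, the unrevealed bits keep their product law.

**Lemma 2.** *Let the target be a scalar $\theta$, and let $Z$ be square integrable, non-constant and independent of the noise. For every fixed $S$,*
$$V(S)\ge\frac{\operatorname{Cov}(\theta,Z)^2}{\operatorname{Var}Z+\beta\sum_{x\in S}\operatorname{Cov}(f(x),Z)^2}.$$

*Proof.* Put $Z'=Z-\beta\sum_{x\in S}\operatorname{Cov}(f(x),Z)\,\xi_x$. Its variance is the denominator, and it is uncorrelated with every label on $S$. So the error of any linear estimator has covariance $\operatorname{Cov}(\theta,Z)$ with $Z'$. Apply Cauchy–Schwarz. ∎

In the hard instances $f(x_0)=\theta\sim\mathcal N(0,1)$, so $V(S)\le1$. To place $x_0$ in the pool, set $f(x_0)=\delta\theta$ for small $\delta>0$. Its label adds $\beta\delta^2$ to the posterior precision of $\theta$, which is at least $1$. The lower bounds then lose at most a factor $1+\beta\delta^2$.

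## B Proof of Proposition 1

Fix a sequential policy with at most $n$ queries. For the analysis, run it on the true bits $Y$, using an independent seed that contains its internal randomness and a fresh copy of $(f,\xi)$. Let $Q$ be its query set, and let $w$ minimize $F$ over weights supported on its labelled set.

By Lemma 1, $r:=\mathbb EF(w)$ is at most the policy's risk. Also $w_x=0$ unless $x\in Q$ and $Y_x=1$.

Fix a round $j$, and let $H$ be the history of the algorithm's earlier queries and observed bits. Write $\mathbb E_H$ for conditional expectation, and put $\bar w=\mathbb E_Hw$. This vector vanishes at known infeasible points, so it is admissible in (3).

Let $a,z$ be the current vectors, both supported on $S$, and let $a^+,z^+$ be their updates. Abbreviate $a(v)=(1-\tau_j)a+\tau_jv$. We will use
$$A_j\tau_j^2\le1,\qquad A_j(1-\tau_j)=A_{j-1},\qquad A_0=0. \tag{4}$$

**Step 1: the sequential weights have a small penalty.** Let $x\in\mathcal U$ and $\pi_x=\mathbb P(x\in Q\mid H)$. The sequential policy decides whether to query $x$ without seeing $Y_x$. By independence,
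$$\mathbb P(x\in Q,\ Y_x=1\mid H)=\pi_xq(x).$$
Cauchy–Schwarz gives $\|\bar w_x\|^2\le\pi_xq(x)\,\mathbb E_H\|w_x\|^2$. Since $\sum_x\pi_x\le n$, a second application gives
$$\Omega_j(\bar w)\le\frac nb\,\mathbb E_H\|w\|^2. \tag{5}$$

**Step 2: the cost of sampling and of violations.** Let $v$ minimize (3). Sums involving $p_x$ or $t_x$ run over $x\in\mathcal U$ with $v_x\neq0$. Put $C=\sum_xc_x^2$. Because $z$ vanishes on $\mathcal U$, we have $C\le\|v-z\|_j^2$. The choice of $p_x$ gives
$$\sum_x\frac{\|v_x\|^2}{p_xq(x)}=\sum_xc_x^2\Big(1+\frac1{t_x}\Big)=C+\Omega_j(v). \tag{6}$$
Given $H$, the coordinates $z_x^+$ are independent with means $v_x$. Their total variance is
$$C+\Omega_j(v)-\sum_{x\in\mathcal U}\|v_x\|^2\le\epsilon C+\Omega_j(v).$$
By (2), (4) and $G_{xx}\le\kappa$,
$$A_j\mathbb E_HF(a^+)\le A_jF(a(v))+\epsilon\kappa\|v-z\|_j^2+\kappa\,\Omega_j(v). \tag{7}$$

**Step 3: the distance identity.** Given $H$, the batch is drawn independently of $(w,Y)$. Moreover $w_xY_x=w_x$. Therefore
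$$\mathbb E_H\langle w_x,z_x^+\rangle=\frac{\langle\bar w_x,v_x\rangle}{q(x)}\qquad(x\in\mathcal U).$$
It follows that $\mathbb E_H\langle w,z^+\rangle=\langle\bar w,v\rangle_j$, where $\langle\cdot,\cdot\rangle_j$ is the inner product of $\|\cdot\|_j$.

By (6), $\mathbb E_H\|z^+\|^2=\|v\|_j^2+\Omega_j(v)$. Since $z$ is supported on $S$, we also have $\|z\|=\|z\|_j$ and $\mathbb E_H\langle w,z\rangle=\langle\bar w,z\rangle_j$. Expanding the squares yields
$$\mathbb E_H\big[\|w-z^+\|^2-\|w-z\|^2\big]=\|\bar w-v\|_j^2-\|\bar w-z\|_j^2+\Omega_j(v). \tag{8}$$

**Step 4: one round.** The function $J_j-\epsilon\kappa\|\cdot\|_j^2$ is convex. Optimality of $v$ therefore implies
$$J_j(v)+\epsilon\kappa\|\bar w-v\|_j^2\le J_j(\bar w).$$
Add $\epsilon\kappa$ times (8) to (7), and use $1+\epsilon\le2$:
$$\begin{aligned}
&A_j\mathbb E_HF(a^+)+\epsilon\kappa\,\mathbb E_H\big[\|w-z^+\|^2-\|w-z\|^2\big]\\
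&\quad\le J_j(v)+\epsilon\kappa\|\bar w-v\|_j^2-\epsilon\kappa\|\bar w-z\|_j^2\\
&\quad\le A_jF(a(\bar w))+2\kappa\,\Omega_j(\bar w)\\
&\quad\le A_{j-1}F(a)+(A_j-A_{j-1})\,\mathbb E_HF(w)+\frac{2\kappa n}b\,\mathbb E_H\|w\|^2 .
\end{aligned}$$
The last line uses convexity of $F$, (4) and (5).

**Step 5: summation.** Take expectations and sum over $j\le R$. The distance terms telescope, starting from $z=0$. For the final weights $a$ we get
$$A_R\big(\mathbb EF(a)-r\big)\le\kappa\Big(\epsilon+\frac{2Rn}b\Big)\mathbb E\|w\|^2\le(1+\beta)\Big(\epsilon+\frac{2Rn}b\Big)r,$$
where the second inequality is (1).

These weights are supported on labelled points, so by Lemma 1 the algorithm's risk is at most $\mathbb EF(a)$. Use $A_R\ge R^2/4$ and take the infimum over sequential policies. The query bound follows from $\sum_xp_x\le\sum_xt_x\le b$ in every round. ∎

## C Proof of Proposition 2

Let $w$ be the output of the oracle rule on the true $Y$, with an independent seed. In round $j$, write $H$ for the history and put $q'(x)=\mathbb P(Y_x=1\mid H)$. The sampled outputs $w^1,\dots,w^k$ are conditionally independent copies of $w$. Let $v$ be their average.

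Set $z_x=v_x$ on previously queried points and $z_x=v_xY_x/q'(x)$ on $\mathcal U$. If $q'(x)=0$, then $v_x=0$ and we set $z_x=0$. Starting from $a=0$, update
$$a^+=(1-\tau_j)a+\tau_jz .$$
These weights are supported on labelled points, and they are nonnegative if the rule is. Every round has $\mathbb Ez=\mathbb Ew$. Since $\tau_1=1$, the final weights satisfy $\mathbb Ea=\mathbb Ew$.

Let $\Sigma\preceq\gamma I$ be the conditional covariance matrix of the variables $Y_x/q'(x)$. By the Schur product theorem, $G\circ\Sigma\preceq\gamma\kappa I$. Given $H$ and the samples, $z-v$ has mean zero. So (2), (4) and convexity give
$$A_j\mathbb E_HF(a^+)\le A_{j-1}F(a)+(A_j-A_{j-1})\mathbb E_HF(w)+\gamma\kappa\sum_{x\in\mathcal U}\mathbb E_H\|v_x\|^2 . \tag{9}$$
With $\pi_{j,x}=\mathbb P(w_x\ne0\mid H)$, Cauchy–Schwarz gives
$$\mathbb E_H\|v_x\|^2\le\frac1k\mathbb E_H\|w_x\|^2+\|\mathbb E_Hw_x\|^2\le\Big(\frac1k+\pi_{j,x}\Big)\mathbb E_H\|w_x\|^2 .$$

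Now condition on both $H$ and $w$. A point $x\in\mathcal U$ is queried in round $j$ with probability at least $\pi_{j,x}$, because the samples depend only on $H$ and fresh randomness. Hence
$$\mathbb E\big[\mathbf 1\{x\in\mathcal U\}\,\pi_{j,x}\|w_x\|^2\big]\le\mathbb E\big[\mathbf 1\{x\text{ is queried in round }j\}\,\|w_x\|^2\big].$$
Each point is queried at most once, so the right-hand sides sum over $j$ to at most $\mathbb E\|w_x\|^2$. Summing (9) therefore yields
$$A_R\big(\mathbb EF(a)-\mathbb EF(w)\big)\le\gamma\kappa\,(1+R/k)\,\mathbb E\|w\|^2 .$$
Divide by $A_R\ge R^2/4$. ∎

## D Proof of Proposition 3

**Instance.** Put $L=R+1$. Take integers $m\ge h\ge1$, to be chosen below, and a complete $m$-ary tree of depth $L$. Write $|u|$ for the depth of a node $u$ and $u^-$ for its parent.

Let $g_u$ be independent standard normals for $|u|<L$, and let $g_u=0$ at the leaves. The target is $\theta=g_{\rm root}$. The candidates are the non-root nodes, with
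$$f(u)=\frac{h^{-1/2}g_{u^-}-g_u}{\sqrt2},\qquad q(u)=q=\frac hm .$$
The *cluster* consists of the root and all nodes whose path from the root is entirely feasible. Its expected size at depth $j$ is $h^j$.

Put $W_0=\sum_{j<L}h^j$. Choose $h$ so large that $W_0e^{-h/(8L^2)}\le1/(2\beta)$, and set $n=\lceil2\beta mW_0\rceil$.

**Sequential policy.** Query all children of cluster nodes, level by level, stopping at $n$ queries. By Markov's inequality the budget is insufficient with probability at most $1/(2\beta)$.

Let $d_u$ be the number of feasible children of $u$. By the Chernoff bound and the choice of $h$, with probability at least $1-1/(2\beta)$ every non-leaf cluster node has $d_u\ge(1-\frac1{2L})h$.

When neither failure occurs, define $\varphi_{\rm root}=1$ and $\varphi_u=\varphi_{u^-}\sqrt h/d_{u^-}$ on the cluster. The sum $\sqrt2\sum_{u\ne\rm root}\varphi_uf(u)$ telescopes to $\theta$. Also, for each $j\le L$,
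$$\sum_{|u|=j}\varphi_u^2\le\Big(1-\frac1{2L}\Big)^{-j}\le2 .$$
The corresponding estimator has squared error at most $4L/\beta$. Including the failure probability gives $\mathrm{SEQ}(n)\le5L/\beta$.

**Batch policies.** Call a query in round $j$ *early* if it is a cluster node of depth greater than $j$.

Suppose there is an early query, and take one from the first round $j$ that contains any. The nodes at depths $j$ and $j+1$ on its path belong to the cluster. Neither was queried before round $j$, since that query would have been early too.

For any query whose two such nodes are still unqueried, both are feasible with conditional probability $q^2$. Thus
$$\mathbb P(\text{some query is early})\le q^2Mn=O(1/m).$$
Choose $m$ so that this is at most $1/4$, and let $E$ be the event that no query is early.

Let $D$ consist of the root and the nodes whose path is entirely labelled. On $E$, it contains no leaf. A labelled node lies in $D$ exactly when its parent does. For this fixed $D$, the variable
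$$Z=\sum_{u\in D}h^{-|u|/2}g_u$$
is therefore uncorrelated with $f(u)$ for every labelled $u$, and $\operatorname{Cov}(\theta,Z)=1$.

Let $W$ be the sum of $h^{-|u|}$ over non-leaf cluster nodes, so that $\mathbb EW=L$. Lemma 2 gives $V(S)\ge1/W$ on $E$. By Cauchy–Schwarz,
$$\mathbb EV(S)\ge\mathbb E\frac{\mathbf 1_E}W\ge\frac{\mathbb P(E)^2}{L}\ge\frac1{2L}.$$
Lemma 1 now gives the ratio $\beta/(10L^2)$. ∎

## E Proof of Proposition 4

**Instance.** Write $n=8\ell$, and take a complete $n$-ary tree of depth $\ell$. Let $\theta$ and the variables $g_u$, one for each non-root node, be independent standard normals. There are two kinds of candidates, each feasible with probability $1-\epsilon$:

- Each non-root node $u$ has $f(u)=(\theta+g_u)/\sqrt2$.
- Each root-to-leaf path $P$, viewed as a set of $\ell$ non-root nodes, has $n$ *keys*. Every key of $P$ has function value $\ell^{-1}\sum_{u\in P}g_u$.

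**Sequential policy.** Descend the tree, trying children until one is feasible. At the leaf, collect $\ell$ feasible keys for the path just found. This needs $2\ell$ successes among $8\ell$ queries, so by Hoeffding's inequality it fails with probability at most $e^{-\ell}$.

On success, subtract the mean key label from $\sqrt2$ times the mean node label. The result estimates $\theta$ with squared error $3/(\beta\ell)$. Hence $\mathrm{SEQ}(n)\le4/(\beta\ell)$ for large $\ell$.

**Batch policies cannot avoid violations.** Put $B=4Mn=32M\ell$. With probability at least $3/4$, the policy makes at most $B$ queries.

For the analysis, after each round reveal the bits of all nodes on the paths leading to its queries. For a key, reveal its whole path. Call the part of a query's path that is unrevealed at the start of its round the *fresh part*. Conditionally on the past, its bits are independent with their original law.

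Put $\lambda=\frac12\log(8B\ell)=\log(2n\sqrt M)$. Apply Hoeffding's inequality and a union bound to the first $\lfloor B\rfloor$ queries. With probability at least $3/4$, every initial segment $I$ of each of their fresh parts satisfies
$$\Big|\sum_{u\in I}(1-Y_u-\epsilon)\Big|\le\sqrt{|I|\lambda}.$$
Work on the intersection of these two events, which has probability at least $1/2$.

Split any prefix $I$ of a query's path according to the round in which each node was revealed. This gives at most $R$ consecutive segments, each an initial segment of some fresh part. By Cauchy–Schwarz and the assumption on $R$,
$$\Big|\sum_{u\in I}(1-Y_u-\epsilon)\Big|\le\sqrt{R\ell\lambda}\le\frac{\ell}{16\beta M}. \tag{10}$$

**Violations force error.** Write the optimal linear estimator as $\sqrt2\sum_u\alpha_uy_u-\sum_ic_iy_i$. Here $i$ ranges over labelled keys, with paths $P_i$, and $\alpha_u=0$ at unlabelled nodes. Put $\Gamma_u=\ell^{-1}\sum_{i:\,u\in P_i}c_i$. Then
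$$V(S)\ge\Big(1-\sum_u\alpha_u\Big)^2+\sum_u(\alpha_u-\Gamma_u)^2+\frac1\beta\sum_ic_i^2 .$$
Suppose that $V(S)\le\epsilon/(16B)$. There are at most $B$ labels, so the three terms give, respectively,
$$\sum_u\alpha_u\ge\frac34,\qquad\sum_{u\text{ labelled}}|\alpha_u-\Gamma_u|\le\frac14,\qquad\Big(\sum_i|c_i|\Big)^2\le\frac{\beta\epsilon}{16}.$$
The first two imply $\sum_{u\text{ labelled}}\Gamma_u\ge1/2$, and hence $\sum_u\Gamma_u^2\ge1/(4B)$.

Infeasible nodes have $\alpha_u=0$, and each $P_i\cap P_{i'}$ is a prefix covered by (10). Therefore
$$\begin{aligned}
V(S)\ge\sum_u(1-Y_u)\Gamma_u^2
&=\epsilon\sum_u\Gamma_u^2+\frac1{\ell^2}\sum_{i,i'}c_ic_{i'}\sum_{u\in P_i\cap P_{i'}}(1-Y_u-\epsilon)\\
&\ge\frac\epsilon{4B}-\frac{\epsilon}{256M\ell}=\frac\epsilon{8B}.
\end{aligned}$$
This is a contradiction. Thus $\mathbb EV(S)\ge\epsilon/(32B)=\epsilon/(1024M\ell)$. Dividing by $4/(\beta\ell)$ proves the claim. ∎

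## F Proof of Proposition 5

**Instance.** Put $t=\lceil\log_2(2\beta M)\rceil$ and $L=Rt+1\ge2$. Take $N$ complete binary trees of depth $L$. Set $g_u=\theta$ at every root and $g_u=0$ at every leaf. Let $\theta$ and the remaining $g_u$ be independent standard normals.

The candidates are the non-root nodes, with $f(u)=(g_{u^-}-g_u)/\sqrt2$ and $q(u)=1/2$. Define each tree's cluster as in Appendix D, and put $n=4NL$.

**Sequential policy.** Exploring one cluster takes $2L$ queries in expectation. Its number of nodes at depth $L$ has mean $1$ and variance $L/2$. By the second-moment inequality, it reaches depth $L$ with probability at least $1/(1+L/2)\ge1/L$.

Apply Hoeffding's inequality across the trees. Except with probability exponentially small in $N$, all clusters can be explored within budget and at least $N/(2L)$ of them reach a leaf.

Summing the labels along a feasible root-to-leaf path and multiplying by $\sqrt2$ gives $\theta$ plus noise of variance $2L/\beta$. Averaging over one such path per surviving tree shows that $\mathrm{SEQ}(n)\le5L^2/(\beta N)$ for large $N$.

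**Batch policies.** Call a query in round $j$ *early* if it is a cluster node of depth greater than $jt$. Call a tree *bad* if it contains an early query.

In a bad tree, take an early query from the first round $j$ that has one in that tree. The $t+1$ nodes on its path at depths $(j-1)t+1,\dots,jt+1$ are feasible. None was queried before round $j$, since that query would have been early. As in Appendix D, the number $N_{\rm bad}$ of bad trees satisfies
$$\mathbb EN_{\rm bad}\le2^{-(t+1)}Mn\le NL/\beta .$$

Let $D$ be the set of non-root nodes with entirely labelled paths in trees that are not bad. It contains no leaf, so $\mathbb E|D|\le N(L-1)$. For this fixed $D$, put $Z=\theta+\sum_{u\in D}g_u$.

For labelled $u$, the covariance $\operatorname{Cov}(f(u),Z)$ vanishes unless $u$ is one of the two children of the root of a bad tree. In that case its square is $1/2$. Lemma 2 and Jensen's inequality give
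$$\mathbb EV(S)\ge\frac1{1+\mathbb E|D|+\beta\,\mathbb EN_{\rm bad}}\ge\frac1{2NL}.$$
The ratio is therefore at least $\beta/(10L^3)$. ∎

## G Proof of Theorem 1

The upper bound is Proposition 1 with $b=Mn/R$ and $\epsilon\le1$.

A target independent of all labels shows that $\rho\ge1$. This is the whole lower bound when $\beta<1$.

For $\beta\ge1$, Proposition 3 and $(R+1)^2\le4R^2$ give $\rho\ge\beta/(40R^2)$. Proposition 4, with $\epsilon=1/2$ and $n$ sufficiently large, gives $\rho\ge\beta/(8192M)$. ∎
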